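# Prediction from right censored data with unbounded survival times

Claude

*Autonomous unpublished manuscript*

**Abstract**

A survival time $Y$ is to be predicted from covariates $X\in\mathbb R^d$, using a sample in which $Y$ is right censored by $C$. Kohler, Máthé and Pintér obtained strongly consistent regression estimates when $Y$ is bounded and $C$ is continuously distributed, is independent of $(X,Y)$, and exceeds the upper endpoint of $Y$ with positive probability. Under their conditions on the weights, we construct local averaging estimates that are strongly consistent for unbounded $Y$ and covariate dependent censoring, and we determine how far this can go.

Suppose that $Y$ and $C$ are independent given $X$, and that $\mathbf P\{C\ge t\mid X=x\}$ varies with $x$ by at most a factor $\kappa$. Assume also identifiability and a mild condition on the atoms of $C$. Then an estimate consistent for all such distributions with $\mathbf EY^2<\infty$ exists **if and only if $\kappa<2$**. Under $\mathbf EY^p<\infty$, $p>1$, the threshold is $\kappa<p$. Both statements follow from an exact integral test, which also allows $\kappa$ to grow with $t$. In addition, Stone's theorem is extended to censored data without any truncation parameter.

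*AMS classification:* Primary 62G08; secondary 62G20, 62N02.

*Key words and phrases:* censored data, regression estimate, universal consistency, Kaplan–Meier estimator, covariate dependent censoring, Stone's theorem.

## 1 Introduction

Consider a vector of covariates $X$ with an arbitrary distribution $\mu$ on $\mathbb R^d$, a survival time $Y\in[0,\infty)$, and the regression function $m(x)=\mathbf E\{Y\mid X=x\}$. Write $\|\cdot\|_p$ for the norm of $L_p(\mu)$. When $\mathbf EY^2<\infty$, a predictor $f$ has excess mean squared error
$$\mathbf E|f(X)-Y|^2-\mathbf E|m(X)-Y|^2=\|f-m\|_2^2 .$$
We call estimates $m_n$ strongly (weakly) consistent in $L_p$ if $\|m_n-m\|_p\to0$ almost surely (in probability). The case of main interest is $p=2$.

Observation of a subject ends at a censoring time $C\in[0,\infty]$, so only $Z=\min\{Y,C\}$ and $\delta=I_{[Y\le C]}$ are recorded. The estimates may use the triples $(X_i,Z_i,\delta_i)$, $i\le n$, which arise from independent copies $(X_i,Y_i,C_i)$ of $(X,Y,C)$.

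For complete data, Stone (1977) showed that consistency in $L_2$ needs no assumption beyond $\mathbf EY^2<\infty$. Almost sure versions are collected in Györfi et al. (2002). For censored data without covariates, boundedness is not needed either, by the laws of large numbers of Mauro (1985) and Stute and Wang (1993) for Kaplan–Meier integrals.

When covariates and censoring are both present, the distribution-free theory has been a theory of bounded survival times. Building on Carbonez, Györfi and van der Meulen (1995), Kohler, Máthé and Pintér (2002) proved strong consistency of local averaging, least squares and smoothing spline estimates under the conditions
$$C\text{ is independent of }(X,Y)\text{ and continuously distributed},\qquad T_F<\infty,\qquad \mathbf P\{C>T_F\}>0, \tag{1}$$
where $T_F$ is the upper endpoint of the distribution of $Y$. Pintér (2001) and Györfi et al. (2002, Chapter 26) treat censoring that is only conditionally independent given $X$, again for bounded times. They use the conditional Kaplan–Meier estimator of Beran (1981). Rates for that estimator and for procedures based on it are known under smoothness assumptions and on a finite time interval; see Dabrowska (1989), Chen (2019), and Ausset, Clémençon and Portier (2022). For complete data with covariates in a metric space, Györfi et al. (2026) show that the nearest neighbor estimate can break down when the response is unbounded.

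We show that under censoring the passage to unbounded responses is governed by one integral. It involves the tail of $Y$ and the extent to which censoring depends on $X$.

* If the integral is finite, strong consistency is possible with partitioning, kernel and nearest neighbor weights (Theorem 1), and with all weights admitted in Theorem 1 of Kohler, Máthé and Pintér (Theorem 2). For independent censoring, only $\mathbf EY^2<\infty$ and identifiability remain as assumptions.
* Under the same condition, weights satisfying Stone's conditions give an estimate that is consistent in mean and requires no truncation (Theorem 3).
* If the integral is infinite, no estimate is consistent on the corresponding class, although $m$ is identifiable (Theorem 4).

Our estimates are built from Beran's estimator. They differ from those of Kohler, Máthé and Pintér, whose weighting by the marginal censoring distribution is biased in general when $C$ depends on $X$.

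Section 2 recalls the weights, and Section 3 introduces the model and the estimates. Section 4 contains the results and Section 5 their proofs. Known auxiliary facts are stated in the appendix.

## 2 Local averaging with uncensored data

A local averaging estimate has the form $\sum_{i=1}^nW_{n,i}(x)Y_i$, where the weights depend on $x,X_1,\dots,X_n$ only. We always assume $W_{n,i}\ge0$ and $\sum_iW_{n,i}\le1$. The one further hypothesis on the weights made by Kohler, Máthé and Pintér is
$$\Big\|\sum_{i=1}^nW_{n,i}(\cdot)\,Y_i'-\mathbf E\{Y'\mid X=\cdot\}\Big\|_2\to0\quad\text{a.s. for every bounded response }Y'. \tag{2}$$
We need it only for the distribution $\mu$ at hand. The following three kinds of weights are called *standard*. Here $0/0=0$.

*Partitioning weights* are $W_{n,i}(x)=K_n(x,X_i)/N_n(x)$, where $N_n(x)=\sum_{j\le n}K_n(x,X_j)$ and $K_n(x,z)$ is the indicator that $x$ and $z$ lie in the same cell of a countable partition. For each ball, the cells meeting it must be $o(n)$ in number, and their maximal diameter must tend to zero.

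*Kernel weights* are given by the same formulas with $K_n(x,z)=K((x-z)/h_n)$, where $h_n\to0$ and $nh_n^d\to\infty$. The kernel is regular: for some $b,r>0$ one has $K(u)\ge bI_{[\|u\|\le r]}$ and $\int\sup_{\|v-u\|\le r}K(v)\,du<\infty$. Such a kernel is bounded, and we scale it so that $K\le1$.

*Nearest neighbor weights* equal $1/k_n$ at the $k_n$ sample points closest to $x$ and zero elsewhere, where $k_n\to\infty$ and $k_n/n\to0$. Here we put $N_n(x)=k_n$. For these weights we assume, as Kohler, Máthé and Pintér do, that $\|X-x\|$ is absolutely continuous for each $x$.

Standard weights satisfy (2), by Devroye and Györfi (1983), Devroye and Krzyżak (1989) and Devroye et al. (1994), respectively.

We shall also use the conditions of Stone (1977):

**(S1)** There is $\rho<\infty$ with $\mathbf E\sum_iW_{n,i}(X)f(X_i)\le\rho\,\mathbf Ef(X)$ for all $n$ and all measurable $f\ge0$.

**(S2)** $\sum_iW_{n,i}(X)I_{[\|X_i-X\|\le a]}\to1$ in probability for each $a>0$.

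**(S3)** $\max_iW_{n,i}(X)\to0$ in probability.

They hold for standard weights, provided that in the kernel case $K$ has compact support (Györfi et al. (2002), Chapters 4–6).

## 3 Basic ideas

### 3.1 The censoring model and the tail condition

Put
$$S(t)=\mathbf P\{Y>t\},\qquad S(t|x)=\mathbf P\{Y>t\mid X=x\},\qquad G(t|x)=\mathbf P\{C\ge t\mid X=x\}.$$
Throughout, $\kappa:[0,\infty)\to[1,\infty)$ is continuous, nondecreasing, and either constant or unbounded. We write $\kappa_0=\kappa(0)$. Let $\mathcal P_\kappa$ be the class of distributions of $(X,Y,C)$ such that, for some version of $G$, the following hold.

**(A1)** $Y$ and $C$ are independent given $X$, and $G(Y|X)>0$ a.s.

**(A2)** One countable set contains the discontinuities of all the functions $G(\cdot|x)$.

**(A3)** $G(t|x)\le\kappa(t)\,G(t|x')$ for all $t\ge0$ and $x,x'\in\mathbb R^d$.

The positivity in (A1) cannot be dispensed with, because replacing $Y$ by $Y+I_{[G(Y|X)=0]}$ leaves the data unchanged. If $C$ is independent of $(X,Y)$, then (A2) and (A3) hold with $\kappa\equiv1$, whatever the distribution of $C$. If $C$ is exponential given $X$, with rate in an interval of length $c$, they hold with $\kappa(t)=e^{ct}$.

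For the survival function $V$ of a nonnegative random variable, with $V(0-)=1$, define
$$V^{[\kappa]}(t)=\exp\Big(\int_{[0,t]}\frac{d\log V(s)}{\kappa(s)}\Big)\quad\text{if }V(t)>0,$$
and $V^{[\kappa]}(t)=0$ otherwise. If $V$ has a hazard rate, this operation divides it by $\kappa$. For constant $\kappa$ one has $V^{[\kappa]}=V^{1/\kappa}$. Our tail condition, for $1\le p<\infty$, is
$$\mathbf EY^p<\infty\qquad\text{and}\qquad\int_0^\infty S^{[\kappa]}(t)\,dt<\infty. \tag{3}$$

To see where it comes from, note that a local estimate pools subjects with different covariates. Within the pool, $Y$ and $C$ need not be independent. Those who die at time $t$ may be up to $\kappa(t)$ times less likely to be under observation than those who survive, so the apparent hazard may be too small by this factor. On bounded time intervals the distortion disappears as the neighborhoods shrink, but it may do so arbitrarily slowly. Condition (3) requires that even the distorted distribution have a finite mean. For constant $\kappa$, a finite second moment guarantees this exactly when $\kappa<2$.

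### 3.2 The product-limit functional

For a finite measure $Q$ on $[0,\infty)\times\{0,1\}$ put
$$H_Q(t)=Q([t,\infty)\times\{0,1\}),\qquad F_Q(ds)=Q(ds\times\{1\}),$$
$$\Lambda_Q(ds)=\frac{F_Q(ds)}{H_Q(s)},\qquad S_Q(t)=\prod_{[0,t]}(1-d\Lambda_Q).$$
Product integrals are recalled in the appendix. If $Q$ is the empirical distribution of a censored sample, then $S_Q$ is the estimator of Kaplan and Meier (1958).

Let $Q_x$ be the conditional distribution of $(Z,\delta)$ given $X=x$, and let $P_x$ be that of $Y$. Under (A1),
$$F_{Q_x}(ds)=G(s|x)P_x(ds),\qquad H_{Q_x}(s)=G(s|x)S(s-|x). \tag{4}$$
Hence $S_{Q_x}(t)=S(t|x)$ whenever $H_{Q_x}(t)>0$.

Let $Q_{n,x}$ put mass $W_{n,i}(x)$ at $(Z_i,\delta_i)$, $i\le n$. Beran's estimator is $S_n(t|x)=S_{Q_{n,x}}(t)$. We write $H_n(t|x)=H_{Q_{n,x}}(t)$ for the weight still at risk at time $t$.

### 3.3 Definition of the estimates

For standard weights, we integrate Beran's curve up to a slowly growing horizon, and stop earlier if little weight remains at risk. With $L_n(x)=\log(e+N_n(x))$ and $\epsilon_n(x)=(1+N_n(x))^{-1/4}$, set
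$$m_{n,1}(x)=\int_0^{L_n(x)}S_n(t|x)\,I_{[H_n(t|x)\ge\epsilon_n(x)]}\,dt. \tag{5}$$

For general weights, the horizon is selected from the data. Put $f_{n,L}(x)=\int_0^LS_n(t|x)\,dt$. Let $m_n^\circ$ be the estimate (5) for the partition into cubes of side $n^{-1/(2d)}$. For $n\ge2$ and $n'=\lceil n/2\rceil$, define
$$m_{n,2}=f_{n',\hat L_n},\qquad \hat L_n=\mathop{\arg\min}_{L\in\mathbb N,\ 1\le L\le\log(e+n)}\ \sum_{i=n'+1}^n|f_{n',L}(X_i)-m^\circ_{n'}(X_i)|^p, \tag{6}$$
taking the smallest minimizer.

The third estimate has no horizon. For a nonempty $A\subset\{1,\dots,n\}$, let $Q_A$ be the empirical distribution of $(Z_i,\delta_i)_{i\in A}$, and put
$$s_A(t)=S_{Q_A}(t)\,I_{[t<\max_{i\in A}Z_i]}.$$
Arrange the weights at $x$ as $W_{(1)}\ge\dots\ge W_{(n)}\ge W_{(n+1)}=0$. Let $A_j(x)$ be the set of indices of the first $j$ of them, and put $\pi_j(x)=j(W_{(j)}-W_{(j+1)})$. Then
$$W_{n,i}(x)=\sum_{j=1}^n\frac{\pi_j(x)}{j}I_{[i\in A_j(x)]}, \tag{7}$$
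and we define
$$m_{n,3}(x)=\sum_{j=1}^n\pi_j(x)\int_0^\infty s_{A_j(x)}(t)\,dt. \tag{8}$$
Without censoring, (8) equals $\sum_iW_{n,i}(x)Y_i$. For nearest neighbor, partitioning and window kernel weights, it is the area under the Kaplan–Meier curve of the neighbors of $x$, up to their largest observation.

None of the three estimates requires knowledge of $\kappa$.

## 4 Main results

### 4.1 Strong consistency

**Theorem 1** *Let the weights be standard and let $1\le p<\infty$. Then*
$$\int|m_{n,1}(x)-m(x)|^p\mu(dx)\to0\quad(n\to\infty)\quad a.s.$$
*for every distribution in $\mathcal P_\kappa$ that satisfies (3).*

The next theorem has the same hypotheses on the weights as Theorem 1 of Kohler, Máthé and Pintér (2002).

**Theorem 2** *Let the weights satisfy (2) and let $1\le p<\infty$. Then*
$$\int|m_{n,2}(x)-m(x)|^p\mu(dx)\to0\quad(n\to\infty)\quad a.s.$$
*for every distribution in $\mathcal P_\kappa$ that satisfies (3).*

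Since $S^{[1]}=S$, the case $\kappa\equiv1$, $p=2$ reads as follows.

**Corollary 1** *Let $C$ be independent of $(X,Y)$, and put $G(t)=\mathbf P\{C\ge t\}$. If $\mathbf EY^2<\infty$ and $G(Y)>0$ a.s., then the estimates of Theorems 1 and 2 are strongly consistent in $L_2$.*

Thus boundedness and continuity disappear from (1), and the support condition is reduced to identifiability. No moment of $1/G(Y)$ is required.

**Remark 1.** The proof of Theorem 2 uses only two properties of $f_{n,L}$: it takes values in $[0,L]$, and it is strongly consistent for $\mathbf E\{\min(Y,L)\mid X=x\}$. Suppose that $C$ is independent of $(X,Y)$ and that $G$ is continuous and positive. Then $(X,\min(Z,L),\max(\delta,I_{[Z\ge L]}))$ is a censored observation of $\min(Y,L)$, and (1) holds for this response. So (6) also extends the least squares and smoothing spline estimates of Kohler, Máthé and Pintér to $\mathbf EY^2<\infty$, whenever the other hypotheses of their theorems hold for each $L$.

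**Remark 2.** Condition (A3) is used only to control large times. For bounded $Y$, the proofs of Theorems 1–3 do not need it.

### 4.2 Stone's theorem for censored data

**Theorem 3** *Let the weights satisfy (S1)–(S3) and let $1\le p<\infty$. Then*
$$\mathbf E\int|m_{n,3}(x)-m(x)|^p\mu(dx)\to0\quad(n\to\infty)$$
*for every distribution in $\mathcal P_\kappa$ that satisfies (3).*

For $C=\infty$ this is Stone's theorem for nonnegative weights and responses. Almost sure convergence of $m_{n,3}$ is not claimed.

### 4.3 Necessity of the tail condition

By a *tail function* we mean a continuous, strictly decreasing, integrable function $\varphi:[0,\infty)\to(0,1]$ with $\varphi(0)=1$.

**Theorem 4** *Let $\varphi$ be a tail function with $\int_0^\infty\varphi^{[\kappa]}(t)\,dt=\infty$. Let $m_n$ be any estimates that are weakly consistent in $L_1$ for all distributions in $\mathcal P_\kappa$ with bounded $Y$ and with $X$ uniform on $[0,1]^d$. Then there is a distribution in $\mathcal P_\kappa$ with $X$ uniform on $[0,1]^d$, $Y=m(X)$, all $G(\cdot|x)$ continuous and $S\le\varphi$, for which*
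$$\limsup_{n\to\infty}\int|m_n(x)-m(x)|\,\mu(dx)=\infty\quad a.s.$$

Together with Theorem 1 this gives two characterizations. In both, "consistent" may be read in the weak or in the strong sense.

**Corollary 2** *Let $1\le p<\infty$, and let $\varphi$ be a tail function with $\int_0^\infty t^{p-1}\varphi(t)\,dt<\infty$. There are estimates consistent in $L_p$ for all distributions in $\mathcal P_\kappa$ with $S=O(\varphi)$ if and only if $\int_0^\infty\varphi^{[\kappa]}(t)\,dt<\infty$.*

**Corollary 3** *Let $\kappa$ be constant and $1<p<\infty$. There are estimates consistent in $L_p$ for all distributions in $\mathcal P_\kappa$ with $\mathbf EY^p<\infty$ if and only if $\kappa<p$.*

**Example.** Take $p=2$. For $\kappa\equiv2$ and $\varphi(t)=(1+t)^{-2}(\log(e+t))^{-a}$ with $a>1$, consistent estimation is possible exactly when $a>2$. For $\kappa(t)=e^{ct}$ and the Gompertz tail $\varphi(t)=\exp(1-e^{\beta t})$, one has
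$$-\log\varphi^{[\kappa]}(t)=\beta\int_0^te^{(\beta-c)s}\,ds,$$
so it is possible exactly when $c\le\beta$.

## 5 Proofs

Until Section 5.4 we fix a distribution in $\mathcal P_\kappa$ satisfying (3). If $\kappa$ is unbounded, we may replace it by $\max\{\kappa,p\}$. This preserves (A3). It also preserves (3), because $\kappa$ is changed only on a bounded interval, beyond which the old and the new $S^{[\kappa]}$ are proportional. So we assume
$$\kappa_0\ge p\qquad\text{or}\qquad\kappa\equiv\kappa_0<p. \tag{9}$$
Put $m^{(L)}(x)=\int_0^LS(t|x)\,dt$. Then $\|m-m^{(L)}\|_p^p\le\mathbf E(Y-L)_+^p\to0$ as $L\to\infty$.

Let $\mathcal T$ be a countable dense subset of $[0,\infty)$ that contains $0$ and the discontinuities in (A2). Let $\mathcal B$ be the countable family of sets $J\times\{j\}$, where $j\in\{0,1\}$ and $J\subset[0,\infty)$ is an interval with endpoints in $\mathcal T\cup\{\infty\}$. Single points count as intervals. Finally, put
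$$\Delta(Q,Q')=\sup_{J,E}|Q(J\times E)-Q'(J\times E)|,$$
where $J$ runs through all intervals and $E$ through the subsets of $\{0,1\}$.

We need four lemmas. The first two are continuity properties of the product-limit functional, of a familiar kind (cf. Gill and Johansen (1990)).

**Lemma 1** *If $H_Q(t)>0$, then $|S_Q(t)-S_{Q'}(t)|\le2\Delta(Q,Q')/H_Q(t)$.*

**Proof.** If $H_{Q'}(t)=0$, the right side is at least $2$. Otherwise both hazard measures are finite on $[0,t]$, and
$$d\Lambda_Q-d\Lambda_{Q'}=\frac{d(F_Q-F_{Q'})}{H_Q}+\frac{H_{Q'}-H_Q}{H_Q}\,d\Lambda_{Q'}.$$
Put $w(s)=\prod_{(s,t]}(1-d\Lambda_{Q'})$. By Lemma 6(b), $S_{Q'}(t)-S_Q(t)$ is the integral of $S_Q(s-)w(s)$ over $[0,t]$ with respect to this signed measure. The second summand contributes at most $\Delta(Q,Q')/H_Q(t)$ in absolute value, since $\int_{[0,t]}w\,d\Lambda_{Q'}=1-S_{Q'}(t)\le1$.

For the first summand, note that $S_Q(s-)\in[0,1]$ is nonincreasing and that $w(s)/H_Q(s)\in[0,1/H_Q(t)]$ is nondecreasing. Their product equals
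$$\int_0^1\int_0^{1/H_Q(t)}I_{[S_Q(s-)>a,\ w(s)/H_Q(s)>b]}\,db\,da .$$
As a function of $s\in[0,t]$, each of these indicators is that of an interval. So this summand also contributes at most $\Delta(Q,Q')/H_Q(t)$. $\square$

**Lemma 2** *For $\mu$-almost every $x$ the following holds. If $Q_n$ are finite measures with $Q_n(B)\to Q_x(B)$ for all $B\in\mathcal B$, then $S_{Q_n}(t)\to S(t|x)$ for Lebesgue-almost every $t$. Moreover, $\liminf_nH_{Q_n}(t)>0$ for all $t<T:=\inf\{s\ge0:S(s|x)=0\}$.*

**Proof.** Take $x$ such that $G(\cdot|x)>0$ $P_x$-almost everywhere. By (4), $H_{Q_x}(t)>0$ for $t<T$. The second assertion follows by using a point of $\mathcal T$ between $t$ and $T$.

For a measure $Q$ and an interval $J$, let $f=Q(J\times\{1\})$ and $c=Q(J\times\{0\})$. Let $h$ be the $Q$-mass of the pairs whose first coordinate lies to the right of $J$. For $s\in J$ we have $h\le H_Q(s)-F_Q(J\cap[s,\infty))\le h+c$. Lemma 6(a) gives
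$$\frac h{h+f}\le\prod_J(1-d\Lambda_Q)\le\frac{h+c}{h+c+f}, \tag{10}$$
each bound being valid when its denominator is positive. If $J$ is a point, the upper bound is an equality. If $h>0$, the bounds differ by at most $cf/h^2$.

Let $t\in\mathcal T$, $t<T$, and $\eta>0$. All atoms of $Q_x(\cdot\times\{0\})$ lie in $\mathcal T$. We can therefore split $[0,t]$ into finitely many points of $\mathcal T$ and the open intervals between them, in such a way that $c\le\eta$ under $Q_x$ for each open interval. Use the exact factors at the points and (10) on the intervals. This gives a lower and an upper bound for $S_{Q_n}(t)$, and these converge to the corresponding bounds for $S_{Q_x}(t)$. The limits differ by at most $\eta/H_{Q_x}(t)^2$. Hence $S_{Q_n}(t)\to S_{Q_x}(t)=S(t|x)$.

Now let $t\in\mathcal T$, $t>T$. If $P_x\{T\}=0$, then $S(s|x)\to0$ as $s\uparrow T$, and $S_{Q_n}(t)\to0$ by monotonicity. If $P_x\{T\}>0$, then $Q_x\{(T,1)\}>0$. Apply the upper bound in (10) to $J=[s,t]$, where $s\in\mathcal T$ and $s\le T$. Since censored observations under $Q_x$ are smaller than $T$,
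$$\limsup_nS_{Q_n}(t)\le\frac{Q_x([s,T)\times\{0\})}{Q_x\{(T,1)\}}.$$
The right side can be made arbitrarily small by the choice of $s$. Thus the monotone functions $S_{Q_n}$ converge to $S(\cdot|x)$ on a dense set, and hence almost everywhere. $\square$

The next lemma bounds the distortion caused by pooling. It is related to the bounds of Slud and Rubinstein (1983) for dependent censoring.

**Lemma 3** *Let $\nu$ be a probability measure on $\mathbb R^d$. Put $Q=\int Q_z\,\nu(dz)$ and $V=\int S(\cdot|z)\,\nu(dz)$. If $H_Q(t)>0$, then $S_Q(t)\le V^{[\kappa]}(t)$.*

**Proof.** Let $P=\int P_z\,\nu(dz)$ and $g(s)=\sup_zG(s|z)$, so that $g>0$ on $[0,t]$. By (4) and (A3), $F_Q$ has a density $\gamma\ge g/\kappa$ with respect to $P$. Furthermore,
$$H_Q(s)=F_Q\{s\}+\int G(s|z)S(s|z)\,\nu(dz)\le\gamma(s)\big(P\{s\}+\kappa(s)V(s)\big).$$
Hence, on $[0,t]$,
$$\Lambda_Q(ds)\ge\frac{P(ds)}{P\{s\}+\kappa(s)V(s)}.$$
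At an atom $s$ of $P$, put $u=V(s)/V(s-)$. The weighted arithmetic-geometric mean inequality gives
$$1-\Lambda_Q\{s\}\le\frac{\kappa(s)u}{1+(\kappa(s)-1)u}\le u^{1/\kappa(s)}.$$
If $V(t)=0$, then $t$ is an atom with $u=0$, so $S_Q(t)=0$. Otherwise, the continuous part of $\Lambda_Q$ on $[0,t]$ is at least $1/\kappa$ times that of $-d\log V$. Multiplying the contributions of the atoms and of the continuous part proves the assertion. $\square$

**Lemma 4** *(a) Let $V$ be a random and $V_0$ a fixed survival function, with $\mathbf EV(t)\le\rho V_0(t)$ for all $t\ge0$. Then $\mathbf E\,V^{[\kappa]}(t)^{\kappa_0}\le\rho\,V_0^{[\kappa]}(t)^{\kappa_0}$ for all $t\ge0$.*

*(b) For each $\rho$ there is a function $\tau_\rho$, with $\tau_\rho(L)\to0$ as $L\to\infty$, that has the following property. If $s:[0,\infty)\to[0,1]$ is a random nonincreasing function with $\mathbf Es(t)^{\kappa_0}\le\rho\,S^{[\kappa]}(t)^{\kappa_0}$ for all $t$, then*
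$$\mathbf E\Big(\int_L^\infty s(t)\,dt\Big)^p\le\tau_\rho(L)^p.$$

**Proof.** (a) For $0<v\le1$ let $\sigma(v)=\sup\{s:\kappa(s)\le\kappa_0/v\}$. Then $\kappa_0/\kappa(s)=\int_0^1I_{[s\le\sigma(v)]}\,dv$. So, if $V(t)>0$,
$$V^{[\kappa]}(t)^{\kappa_0}=\exp\int_0^1\log V(t\wedge\sigma(v))\,dv .$$
If $V_0(t)=0$, then $V(t)=0$ a.s. and there is nothing to prove. Otherwise Jensen's inequality yields
$$\Big(\frac{V^{[\kappa]}(t)}{V_0^{[\kappa]}(t)}\Big)^{\kappa_0}\le\int_0^1\frac{V(t\wedge\sigma(v))}{V_0(t\wedge\sigma(v))}\,dv,$$
and we take expectations.

(b) We use (9). If $\kappa_0\ge p$, Minkowski's integral inequality in $L_{\kappa_0}$ shows that $\tau_\rho(L)=\rho^{1/\kappa_0}\int_L^\infty S^{[\kappa]}(t)\,dt$ will do.

If $\kappa\equiv\kappa_0<p$, define $M\ge0$ by $M^p=\int_0^\infty pu^{p-1}s(L+u)^{\kappa_0}\,du$. Then $\mathbf EM^p\le\rho\,\mathbf E(Y-L)_+^p$. Monotonicity gives $u^ps(L+u)^{\kappa_0}\le M^p$, and so
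$$\int_L^\infty s(t)\,dt\le\int_0^\infty\min\{1,(M/u)^{p/\kappa_0}\}\,du=\frac{p}{p-\kappa_0}\,M .$$
Take $\tau_\rho(L)=\frac p{p-\kappa_0}\big(\rho\,\mathbf E(Y-L)_+^p\big)^{1/p}$. $\square$

We also record a consequence of (2). Apply it to the countably many responses $I_B(Z,\delta)$, $B\in\mathcal B$, and use a diagonal argument. It follows that, with probability one, every subsequence of $\mathbb N$ has a further subsequence along which
$$Q_{n,x}(B)\to Q_x(B)\quad\text{for all }B\in\mathcal B\text{ and }\mu\text{-almost all }x. \tag{11}$$

### 5.1 Proof of Theorem 1

There are four steps. The first two adapt the method of Devroye and Krzyżak (1989) and Devroye et al. (1994).

*Step 1: comparison with deterministic kernels.* For nearest neighbor weights, let $K_n(x,\cdot)$ be the indicator of the smallest closed ball around $x$ of $\mu$-measure $k_n/n$. In all three cases put $a_n(x)=\int K_n(x,z)\,\mu(dz)$, which is positive for $\mu$-almost every $x$. We claim that, for some $\rho<\infty$,
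$$\int\frac{K_n(x,z)}{a_n(x)}\,\mu(dx)\le\rho\quad\text{for all }n,z, \tag{12}$$
$$na_n\to\infty\quad\text{in }\mu\text{-measure}, \tag{13}$$
$$\sum_{i=1}^n\Big|W_{n,i}(x)-\frac{K_n(x,X_i)}{na_n(x)}\Big|\le\Big|1-\sum_{i=1}^n\frac{K_n(x,X_i)}{na_n(x)}\Big|. \tag{14}$$

Inequality (12) holds with $\rho=1$ for partitions, and follows from Lemma 7 in the other two cases.

For nearest neighbors, (13) says $k_n\to\infty$. For partitions, the cells that meet a fixed ball and have measure at most $M/n$ have total measure $o(1)$ for each $M$, which gives (13). For kernels, $a_n(x)$ is at least $b$ times the measure of the cell of $x$ in a partition into cubes of diameter $rh_n$, and the same argument applies.

Finally, all differences on the left of (14) have the same sign. For nearest neighbors this is because one of the two index sets contains the other. The weights sum to one, except when all $K_n(x,X_i)$ and all weights vanish. This proves (14).

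*Step 2: the stochastic error.* Put $\nu_{n,x}(dz)=K_n(x,z)\mu(dz)/a_n(x)$ and $\bar Q_{n,x}=\int Q_z\,\nu_{n,x}(dz)$. Let $Q'_{n,x}$ put mass $K_n(x,X_i)/(na_n(x))$ at $(Z_i,\delta_i)$, so that $\mathbf EQ'_{n,x}=\bar Q_{n,x}$. Set $D_n(x)=\Delta(Q'_{n,x},\bar Q_{n,x})$. The right side of (14) is at most $D_n(x)$. Therefore
$$\Delta(Q_{n,x},\bar Q_{n,x})\le2D_n(x),\qquad|N_n(x)-na_n(x)|\le na_n(x)D_n(x). \tag{15}$$
We show that
$$\Gamma_n:=\int(1+na_n)^{1/3}D_n\,d\mu\to0\quad a.s. \tag{16}$$

Let $\sigma_i$ be independent random signs. By symmetrization,
$$na_n(x)\,\mathbf ED_n(x)\le2\sum_{j=0}^1\mathbf E\sup_J\Big|\sum_{i=1}^n\sigma_iK_n(x,X_i)I_{[Z_i\in J,\ \delta_i=j]}\Big|.$$
Given the data, each inner sum is a difference of two partial sums taken in the order of the $Z_i$. By Doob's inequality and $K_n\le1$, each of the two expectations is at most
$$4\Big(\mathbf E\sum_iK_n(x,X_i)^2\Big)^{1/2}\le4\sqrt{na_n(x)}.$$
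Since also $\mathbf ED_n(x)\le2$, we have $\mathbf ED_n\le\min\{2,16(na_n)^{-1/2}\}$. Now (13) and bounded convergence give $\mathbf E\Gamma_n\to0$.

Replacing the $i$-th observation by one with covariate $X_i'$ changes $D_n(x)$ by at most $(K_n(x,X_i)+K_n(x,X_i'))/(na_n(x))$. By (12), it changes $\Gamma_n$ by at most $2\rho(1+n)^{1/3}/n$. Lemma 8 yields
$$\mathbf P\{|\Gamma_n-\mathbf E\Gamma_n|>\eta\}\le2\exp\Big(-\frac{\eta^2n}{2\rho^2(1+n)^{2/3}}\Big),$$
and (16) follows from the Borel–Cantelli lemma.

*Step 3: large times.* Put
$$s_n(t|x)=S_n(t|x)\,I_{[t\le L_n(x),\ H_n(t|x)\ge\epsilon_n(x)]},\qquad V_{n,x}=\int S(\cdot|z)\,\nu_{n,x}(dz).$$
Then
$$s_n(t|x)\le V_{n,x}^{[\kappa]}(t)+\min\Big\{1,\frac{4D_n(x)}{\epsilon_n(x)}\Big\}I_{[t\le L_n(x)]}. \tag{17}$$
To check this, we may suppose that $s_n(t|x)>0$ and $4D_n(x)<\epsilon_n(x)$. By (15), $H_{\bar Q_{n,x}}(t)>0$, and Lemmas 1 and 3 give (17).

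By (12), $\int V_{n,x}(t)\,\mu(dx)\le\rho S(t)$. Lemma 4, applied on the probability space $(\mathbb R^d,\mu)$, gives
$$\Big\|\int_L^\infty V_{n,\cdot}^{[\kappa]}(t)\,dt\Big\|_p\le\tau_\rho(L)\quad\text{for all }n.$$
The last term of (17) has integral $e_n=L_n\min\{1,4D_n/\epsilon_n\}$ with respect to $t$. Using (15), we get, for a constant $c_p$,
$$e_n^p\le\frac{4L_n^p}{\epsilon_n}\min\{1,D_n\}\le c_p(1+N_n)^{1/3}\min\{1,D_n\}\le2c_p(1+na_n)^{1/3}D_n .$$
So (16) implies
$$\limsup_n\Big\|\int_L^\infty s_n(t|\cdot)\,dt\Big\|_p\le\tau_\rho(L)\quad a.s. \tag{18}$$

*Step 4: bounded times.* By (13), (15) and (16), almost surely $N_n\to\infty$ in $\mu$-measure. The subsequence in (11) can therefore be chosen so that also $L_n(x)\to\infty$ and $\epsilon_n(x)\to0$ for $\mu$-almost every $x$. Along it, Lemma 2 gives $s_n(t|x)\to S(t|x)$ for almost every $(t,x)$. Since the first subsequence was arbitrary, bounded convergence yields
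$$\Big\|\int_0^Ls_n(t|\cdot)\,dt-m^{(L)}\Big\|_p\to0\quad a.s.$$
Together with (18), this gives
$$\limsup_n\|m_{n,1}-m\|_p\le\tau_\rho(L)+\|m-m^{(L)}\|_p\quad a.s.$$
Let $L\to\infty$ through the integers. $\square$

### 5.2 Proof of Theorem 2

By (11), Lemma 2 and bounded convergence, $\|f_{n,L}-m^{(L)}\|_p\to0$ a.s. for each $L\in\mathbb N$. By Theorem 1, $\|m_n^\circ-m\|_p\to0$ a.s.

All functions $f_{n',L}$ and $m^\circ_{n'}$ in (6) take values in $[0,\ell_n]$, where $\ell_n=\log(e+n)$. Condition on the first $n'$ observations. By Lemma 8, the probability that
$$\max_{L\le\ell_n}\Big|\frac1{n-n'}\sum_{i=n'+1}^n|f_{n',L}(X_i)-m_{n'}^\circ(X_i)|^p-\|f_{n',L}-m_{n'}^\circ\|_p^p\Big|>\eta$$
is at most $2\ell_n\exp(-2(n-n')\eta^2/\ell_n^{2p})$. This is summable, so the maximum tends to zero a.s. By the definition of $\hat L_n$, for each fixed $L$,
$$\limsup_n\|m_{n,2}-m^\circ_{n'}\|_p\le\lim_n\|f_{n',L}-m^\circ_{n'}\|_p=\|m^{(L)}-m\|_p\quad a.s.$$
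Letting $L\to\infty$ completes the proof. $\square$

### 5.3 Proof of Theorem 3

Mauro (1985) showed that, under independent and identically distributed censoring, the Kaplan–Meier integral of a nonnegative function is on average at most the true integral. Yang (1992) gave inequalities for the Kaplan–Meier estimator with nonidentically distributed censoring times. We need a bound of Mauro's type in which the survival times are arbitrary fixed numbers and each has its own censoring distribution.

**Lemma 5** *Let $0\le y_1\le\dots\le y_k$ be fixed, with empirical survival function $V$. Let $C_1,\dots,C_k$ be independent, and suppose that $G_i(s)=\mathbf P\{C_i\ge s\}$ satisfies $G_i\le\kappa G_j$ for all $i,j$. Compute $s_A$, $A=\{1,\dots,k\}$, from $Z_i=\min\{y_i,C_i\}$ and $\delta_i=I_{[y_i\le C_i]}$. Then*
$$\mathbf E\,s_A(t)^{\kappa_0}\le e^{1+\kappa_0/2}\,V^{[\kappa]}(t)^{\kappa_0}\qquad(t\ge0).$$

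**Proof.** Let $r=\#\{i:y_i\le t\}$. The cases $r=0$ and $r=k$ are trivial, so let $0<r<k$. We have
$$S_{Q_A}(t)=\prod_{j\le r}\Big(1-\frac{\delta_j}{1+\#\{i>j:C_i\ge y_j\}}\Big).$$
This is also correct when there are ties, since the factors of a tied group telescope.

Realize the $C_i$ through independent uniform variables $U_i$ on $(0,1)$, so that $C_i\ge s$ if and only if $U_i\le G_i(s)$. For $j\le r$ put
$$g_j=\max_iG_i(y_j),\qquad M_j=\#\{i>j:U_i\le g_j\},\qquad u_j=\frac1{1+M_j},$$
$$\xi_j=I_{[U_j\le g_j]},\qquad\eta_j=I_{[U_j\le g_j/\kappa(y_j)]},\qquad\alpha_j=\frac{\kappa_0}{\kappa(y_j)}\le1 .$$
The sequences $g_j$ and $M_j$ are nonincreasing. Also $\delta_j\ge\eta_j$ and $\#\{i>j:C_i\ge y_j\}\le M_j$. If $\max_iZ_i>t$, then $M_r\ge1$. Hence
$$s_A(t)^{\kappa_0}\le I_{[M_r\ge1]}\prod_{j\le r}(1-\eta_ju_j)^{\kappa_0}.$$

Condition on all indicators $I_{[U_i\le g_j]}$ with $j\le\min\{i,r\}$. This fixes every $\xi_j$ and $M_j$. The $U_i$ remain independent, and $U_j$ is uniform on $(0,g_j)$ if $\xi_j=1$. So the $\eta_j$ are conditionally independent, with means $\xi_j/\kappa(y_j)$.

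We use $(1-u)^{\kappa_0}\le1-\kappa_0u+\kappa_0^2u^2/2$ for $0\le u\le1$. On $\{M_r\ge1\}$, a factor with $\xi_j=1$ has conditional expectation at most
$$1-\alpha_ju_j+\frac{\kappa_0u_j^2}2\le(1-\alpha_ju_j)\Big(1+\frac{\kappa_0}{2M_j(M_j+1)}\Big).$$
The numbers $M_j$ with $\xi_j=1$ are distinct, because $j<j'$ and $\xi_{j'}=1$ imply $M_j\ge M_{j'}+1$. Since $\sum_{M\ge1}1/(M(M+1))=1$, we obtain
$$\mathbf Es_A(t)^{\kappa_0}\le e^{\kappa_0/2}\,\mathbf E\Pi_r,\qquad \Pi_j=\prod_{l\le j}\Big(1-\frac{\alpha_l\xi_l}{R_l}\Big)I_{[R_l\ge1]},$$
where $R_l=\xi_l+M_l=\#\{i\ge l:U_i\le g_l\}$ and $\Pi_0=1$.

Both $\Pi_{j-1}$ and $R_j$ are symmetric in $U_j,\dots,U_k$. Averaging over the permutations of these variables replaces $\xi_j$ by $R_j/(k-j+1)$. Thus
$$\mathbf E\Pi_j\le\Big(1-\frac{\alpha_j}{k-j+1}\Big)\mathbf E\Pi_{j-1}.$$
For $q\ge2$ and $0\le\alpha\le1$,
$$1-\frac\alpha q\le e^{-\alpha/q}\le\Big(\frac{q-1}q\Big)^\alpha\exp\Big(\frac1{q-1}-\frac1q\Big).$$
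Consequently
$$\mathbf E\Pi_r\le e\prod_{j\le r}\Big(\frac{k-j}{k-j+1}\Big)^{\alpha_j}=e\,V^{[\kappa]}(t)^{\kappa_0}.\qquad\square$$

**Proof of Theorem 3.** Given $X,X_1,\dots,X_n$, draw a random set $A$, independently of all survival and censoring times. It equals $A_j(X)$ with probability $\pi_j(X)$, and it is empty with the remaining probability $1-\sum_iW_{n,i}(X)$. Put $s_\emptyset=0$ and $Q_\emptyset=0$. By Jensen's inequality, it suffices to prove
$$\mathbf E\Big|\int_0^\infty s_A(t)\,dt-m(X)\Big|^p\to0. \tag{19}$$

Let $V_A$ be the empirical survival function of $(Y_i)_{i\in A}$, with $V_\emptyset=0$ on $[0,\infty)$. By (7) and (S1),
$$\mathbf EV_A(t)=\mathbf E\sum_iW_{n,i}(X)S(t|X_i)\le\rho S(t).$$
Given $X$, $A$ and all $(X_i,Y_i)$, the $C_i$ are independent, and $C_i\ge s$ has probability $G(s|X_i)$. Lemmas 5 and 4(a) give $\mathbf Es_A(t)^{\kappa_0}\le\rho'S^{[\kappa]}(t)^{\kappa_0}$, where $\rho'=e^{1+\kappa_0/2}\rho$. By Lemma 4(b),
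$$\mathbf E\Big(\int_L^\infty s_A(t)\,dt\Big)^p\le\tau_{\rho'}(L)^p\quad\text{for all }n. \tag{20}$$

Next, $\sum_{j\le M}\pi_j\le M\max_iW_{n,i}$. So (S2) and (S3) imply $|A|\to\infty$ in probability. Fix $B\in\mathcal B$ and put $f(z)=Q_z(B)$. Conditioning on the covariates and on $A$, we get
$$\mathbf E|Q_A(B)-f(X)|\le\mathbf E\frac1{\sqrt{\max\{1,|A|\}}}+\mathbf E\sum_iW_{n,i}(X)|f(X_i)-f(X)|.$$
With a bounded uniformly continuous $f_0$ in place of $f$, the last term tends to zero by (S2). By (S1), this replacement changes the term by at most $(\rho+1)\|f-f_0\|_1$, which can be made arbitrarily small. Hence $Q_A(B)\to Q_X(B)$ in probability.

Pass to subsequences along which this holds almost surely for all $B\in\mathcal B$. Lemma 2 and bounded convergence then give
$$\mathbf E\Big|\int_0^Ls_A(t)\,dt-m^{(L)}(X)\Big|^p\to0 .$$
Combining this with (20) and letting $L\to\infty$ proves (19). $\square$

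### 5.4 Proof of Theorem 4

Two known ideas enter the proof. Dependent censoring can produce the same observations as independent censoring (Tsiatis (1975)). A rapidly oscillating function of the covariate cannot be told apart from an unobserved random variable in a finite sample (cf. Robins and Ritov (1997)). We use them to make the estimate overshoot on each of infinitely many small sets. There are three steps.

*Step 1: two pairs with the same observations.* Let $b\ge0$ and $0<\lambda<\varphi(b)$. Put $y_0=b$, and define $y_l$ for $l\ge1$ by $\varphi(y_l)=\lambda/l$. Then $y_l$ increases strictly to infinity. Write $\varkappa_l=\kappa(y_{l-1})$. For an integer $J\ge2$, let $\Theta$ take values in $\{1,\dots,J\}$, with $\mathbf P\{\Theta\ge l\}=1/l$ for $l\le J$.

A subject of *type $l$* has survival time $y_l$. Its censoring time is $\infty$ with probability $1/\varkappa_l$, and is uniform on $(y_{l-1},y_l)$ otherwise. For each type, $t\mapsto\mathbf P\{C\ge t\}$ is continuous and lies between $1/\kappa(t)$ and $1$.

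We next define independent variables $\tilde Y$ and $\tilde C$. The first takes values in $\{y_1,\dots,y_J\}$, with
$$\mathbf P\{\tilde Y=y_l\mid\tilde Y\ge y_l\}=\frac1{1+l\varkappa_l}\qquad(l<J).$$
The second exceeds $y_0$. Given $\tilde C>y_{l-1}$, where $l\le J$, it is uniform on $(y_{l-1},y_l)$ with probability
$$c_l=(1-1/\varkappa_l)\,\mathbf P\{\Theta=l\mid\Theta\ge l\}<1,$$
and it exceeds $y_l$ otherwise. If it exceeds $y_J$, it equals $\infty$.

A subject of random type $\Theta$ and the pair $(\tilde Y,\tilde C)$ give the same distribution of $(Z,\delta)$. Indeed, given $Z>y_{l-1}$, both are censored uniformly in $(y_{l-1},y_l)$ with probability $c_l$. For $l<J$ we have $\mathbf P\{\Theta=l\mid\Theta\ge l\}=1/(l+1)$. So, given $Z\ge y_l$, the subject of random type dies at $y_l$ with probability
$$\frac{1/\varkappa_l}{1/\varkappa_l+l}=\frac1{1+l\varkappa_l},$$
as does the independent pair. For $l=J$ both probabilities are one.

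For $i\ge3$,
$$\frac1{i\varkappa_i}\le\frac1{\kappa(y_{i-1})}\log\frac{i-1}{i-2}\le-\int_{(y_{i-2},y_{i-1}]}\frac{d\log\varphi}{\kappa}.$$
Hence, for $1\le l<J$ and $y_l\le t<y_{l+1}$,
$$\mathbf P\{\tilde Y>t\}=\prod_{i\le l}\Big(1+\frac1{i\varkappa_i}\Big)^{-1}\ge\exp\Big(-\sum_{i\le l}\frac1{i\varkappa_i}\Big)\ge e^{-2}\varphi^{[\kappa]}(t).$$
It follows that
$$\mathbf E\tilde Y\ge e^{-2}\int_{y_1}^{y_J}\varphi^{[\kappa]}(t)\,dt\to\infty\qquad(J\to\infty). \tag{21}$$

*Step 2: induction.* Let $X$ be uniform on $[0,1]^d$. Then $\theta_n=\|m_n\|_1$ is a function of the data alone. We construct disjoint slabs $I_j\subset[0,1]^d$ of volume $q_j$, numbers $b_j$, increasing integers $n_j$ and distributions $\mathbf P_j$ with the following properties.

(i) Under $\mathbf P_j$, $Y$ is a function of $X$ bounded by $b_j$. Each $G(\cdot|x)$ is continuous, with $G(t|x)\ge1/\kappa(t)$. Outside $I_1\cup\dots\cup I_j$, one has $Y=0$ and $C=\infty$.

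(ii) $\mathbf P_j$ and $\mathbf P_{j-1}$ agree outside $I_j$, and $q_j\le2^{-j}/n_{j-1}$.

(iii) $\mathbf P_j\{X\in I_j,\,Y>t\}\le2^{-j}\varphi(t)$ for all $t\ge0$.

(iv) $\mathbf P_j\{\theta_{n_j}>j\}>1-2^{-j}$.

Start with $Y=0$, $C=\infty$, $b_0=0$ and $n_0=1$. Given $\mathbf P_{j-1}$, choose a new slab $I_j$ whose volume satisfies
$$0<q_j\le2^{-j}/n_{j-1}\qquad\text{and}\qquad\lambda:=2^{j+1}q_j<\varphi(b_{j-1}).$$
Apply Step 1 with this $\lambda$ and with $b=b_{j-1}$. By (21), we can choose $J$ so that $q_j\mathbf E\tilde Y\ge j+1$. Put $b_j=y_J$.

Define an auxiliary distribution $\tilde{\mathbf P}$ as follows. Draw $(X,Y,C)$ from $\mathbf P_{j-1}$ and, independently, $(\tilde Y,\tilde C)$. Replace $C$ by $\min\{C,\tilde C\}$ everywhere, and replace $Y$ by $\tilde Y$ if $X\in I_j$. All functions $G(\cdot|x)$ are thereby multiplied by the same positive continuous function, so $\tilde{\mathbf P}\in\mathcal P_\kappa$. Outside $I_j$ the observations are unchanged, because $Y\le b_{j-1}<\tilde C$ there. Inside $I_j$ they are those of $(\tilde Y,\tilde C)$.

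Under $\tilde{\mathbf P}$ the response is bounded and $\|m\|_1\ge j+1$. By the assumed consistency, there is $n_j>n_{j-1}$ with
$$\tilde{\mathbf P}\{\theta_{n_j}>j\}>1-2^{-j}. \tag{22}$$

Now cut $I_j$ into $R$ pieces of equal volume. For $\omega\in\{1,\dots,J\}^R$, let $\mathbf P^\omega$ agree with $\mathbf P_{j-1}$ outside $I_j$, and let all subjects in the $r$-th piece have type $\omega_r$. Each $\mathbf P^\omega$ satisfies (i) and (ii).

Let the $\omega_r$ be independent copies of $\Theta$, and condition on $X_1,\dots,X_{n_j}$. If no two of these points lie in the same piece, the types of the sampled subjects in $I_j$ are independent. By Step 1, the data then have the same conditional distribution as under $\tilde{\mathbf P}$. Therefore
$$\mathbf E_\omega\,\mathbf P^\omega\{\theta_{n_j}>j\}\ge\tilde{\mathbf P}\{\theta_{n_j}>j\}-n_j^2/R .$$
By the law of large numbers, with probability tending to one as $R\to\infty$,
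$$\frac1R\,\#\{r:\omega_r\ge l\}\le\frac2l\qquad(l=1,\dots,J). \tag{23}$$
Since (22) is strict, for large $R$ there is an $\omega$ satisfying (23) for which $\mathbf P_j:=\mathbf P^\omega$ satisfies (iv).

It remains to check (iii), which is trivial for $t\ge y_J$. For $t<y_J$, let $l\ge1$ be minimal with $y_l>t$. By (23),
$$\mathbf P_j\{X\in I_j,\,Y>t\}\le\frac{2q_j}l=2^{-j}\varphi(y_l)\le2^{-j}\varphi(t).$$

*Step 3: the limit.* Let $\mathbf P$ agree with $\mathbf P_j$ on $I_j$ for each $j$, with $Y=0$ and $C=\infty$ elsewhere. By (i), $\mathbf P\in\mathcal P_\kappa$, $Y=m(X)$, and all $G(\cdot|x)$ are continuous. By (iii), $S\le\varphi$, so $\|m\|_1<\infty$.

The distributions $\mathbf P$ and $\mathbf P_j$ differ only on $\bigcup_{i>j}I_i$, which has volume at most $2^{-j}/n_j$. With (iv), this gives
$$\mathbf P\{\theta_{n_j}\le j\}\le2^{1-j}.$$
By the Borel–Cantelli lemma, almost surely $\|m_{n_j}-m\|_1>j-\|m\|_1$ for all large $j$. $\square$

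**Remark 3.** Infinite censoring times are inessential here. In all distributions of the construction, $C$ may be replaced by its minimum with an independent standard exponential variable. This preserves membership in $\mathcal P_\kappa$ and all equalities between distributions of the data.

### 5.5 Proof of Corollaries 2 and 3

Suppose that $S\le\rho\varphi$ for some $\rho$, with $\varphi$ as in Corollary 2. Then $\mathbf EY^p<\infty$, and Lemma 4(a) gives $S^{[\kappa]}\le\rho^{1/\kappa_0}\varphi^{[\kappa]}$. So if $\varphi^{[\kappa]}$ is integrable, Theorem 1 with partitioning weights yields strong consistency on the whole class. The class contains all members of $\mathcal P_\kappa$ with bounded $Y$. So if $\varphi^{[\kappa]}$ is not integrable, Theorem 4 excludes weak consistency. This proves Corollary 2.

If $\mathbf EY^p<\infty$, then $S(t)=O(t^{-p})$, and (3) holds for every constant $\kappa<p$. For $\kappa\ge p>1$, take $\varphi(t)=((1+t)\log(e+t))^{-p}$. Then $S\le\varphi$ implies $\mathbf EY^p<\infty$, whereas $\int\varphi^{1/\kappa}\ge\int\varphi^{1/p}=\infty$. Theorems 1 and 4 now give Corollary 3. $\square$

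## A Some auxiliary results

Let $\Lambda$ be a measure on an interval $J$, with atoms of mass at most one and with continuous part $\Lambda^c$. Its product integral is
$$\prod_J(1-d\Lambda)=e^{-\Lambda^c(J)}\prod_{s\in J}(1-\Lambda\{s\}).$$
It is multiplicative over disjoint intervals, and it decreases when $\Lambda$ increases.

**Lemma 6** *(Gill and Johansen (1990))*

*(a) Let $F$ be a finite measure on $J$, and let $a\ge0$ with $a+F(J)>0$. If $\Lambda(ds)=F(ds)/(a+F(J\cap[s,\infty)))$, then $\prod_J(1-d\Lambda)=a/(a+F(J))$.*

*(b) (Duhamel's equation) For finite measures $\Lambda,\Lambda'$ on $[0,t]$ with atoms of mass at most one,*
$$\prod_{[0,t]}(1-d\Lambda')-\prod_{[0,t]}(1-d\Lambda)=\int_{[0,t]}\prod_{[0,s)}(1-d\Lambda)\prod_{(s,t]}(1-d\Lambda')\,(\Lambda-\Lambda')(ds).$$

**Lemma 7** *(Devroye and Krzyżak (1989); Györfi et al. (2002), Lemmas 23.6 and 6.2) Let $\mu$ be a probability measure on $\mathbb R^d$ and let $z\in\mathbb R^d$.*

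*(a) For a regular kernel $K$ there is $\rho<\infty$, depending only on $K$, such that for all $h>0$*
$$\int\frac{K((x-z)/h)}{\int K((x-u)/h)\,\mu(du)}\,\mu(dx)\le\rho.$$

*(b) There is $\gamma_d<\infty$, depending only on $d$, such that for all $a>0$*
$$\mu\big\{x:\ \mu\{u:\|u-x\|\le\|z-x\|\}\le a\big\}\le\gamma_d\,a.$$

**Lemma 8** *(McDiarmid (1989)) Let $\Gamma$ be a function of $n$ independent random variables that changes by at most $c$ when one of them is changed. Then, for all $\eta>0$,*
$$\mathbf P\{|\Gamma-\mathbf E\Gamma|>\eta\}\le2\exp\big(-2\eta^2/(nc^2)\big).$$

## References

[1] Ausset, G., Clémençon, S., and Portier, F. (2022). Empirical risk minimization under random censorship. *J. Mach. Learn. Res.* **23**. arXiv:1906.01908.

[2] Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical Report, University of California, Berkeley.

[3] Carbonez, A., Györfi, L., and van der Meulen, E. C. (1995). Partitioning-estimates of a regression function under random censoring. *Statistics & Decisions* **13** 21–37.

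[4] Chen, G. H. (2019). Nearest neighbor and kernel survival analysis: nonasymptotic error bounds and strong consistency rates. *Proc. 36th International Conference on Machine Learning*. arXiv:1905.05285.

[5] Dabrowska, D. M. (1989). Uniform consistency of the kernel conditional Kaplan–Meier estimate. *Ann. Statist.* **17** 1157–1167.

[6] Devroye, L., and Györfi, L. (1983). Distribution-free exponential bounds on the $L_1$ error of partitioning estimates of a regression function. *Proc. Fourth Pannonian Symposium on Mathematical Statistics*, 67–76. Akadémiai Kiadó, Budapest.

[7] Devroye, L., Györfi, L., Krzyżak, A., and Lugosi, G. (1994). On the strong universal consistency of nearest neighbor regression function estimates. *Ann. Statist.* **22** 1371–1385.

[8] Devroye, L., and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* **23** 71–82.

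[9] Gill, R. D., and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* **18** 1501–1555.

[10] Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

[11] Györfi, L., Pestov, V. G., Walk, H., and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

[12] Kaplan, E. L., and Meier, P. (1958). Nonparametric estimation from incomplete observations. *J. Amer. Statist. Assoc.* **53** 457–481.

[13] Kohler, M., Máthé, K., and Pintér, M. (2002). Prediction from randomly right censored data. *J. Multivariate Anal.* **80** 73–100.

[14] Mauro, D. (1985). A combinatoric approach to the Kaplan–Meier estimator. *Ann. Statist.* **13** 142–149.

[15] McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics 1989*, 148–188. Cambridge University Press.

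[16] Pintér, M. (2001). *Consistency Results in Nonparametric Regression and Classification.* PhD thesis, Technical University of Budapest.

[17] Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16** 285–319.

[18] Slud, E. V., and Rubinstein, L. V. (1983). Dependent competing risks and summary survival curves. *Biometrika* **70** 643–649.

[19] Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–645.

[20] Stute, W., and Wang, J.-L. (1993). The strong law under random censorship. *Ann. Statist.* **21** 1591–1607.

[21] Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* **72** 20–22.

[22] Yang, S. (1992). Some inequalities about the Kaplan–Meier estimator. *Ann. Statist.* **20** 535–544.
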